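\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\Z}{{\bf Z}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\Box$\vspace{3mm}}
\title{In which dimensions does a spatial game have a Nash configuration?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}: A finite symmetric two-player game can be played between nearest neighbors on $\Z^d$ for every $d$. We ask in which dimensions it has a Nash configuration. For rational payoffs, with no bound on the number of strategies, we find all possible answers: a set of dimensions occurs if and only if it is nonempty, closed under taking multiples, and has a recursively enumerable complement. We characterize this set jointly with the set of dimensions admitting periodic Nash configurations. In particular, a single game has Nash configurations for all $d\geq2$, and periodic ones exactly when $d$ is composite. For almost every real payoff matrix the set of dimensions is empty or cofinite, and every cofinite set closed under taking multiples occurs on an open set of games.

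\section{Introduction}

In a spatial game, agents sit at the vertices of a graph, and each of them uses one pure strategy against all neighbors \cite{blume,ellison}. If nobody can gain by a unilateral change, the population is in a Nash configuration. Mi\c{e}kisz \cite{miekisz} compared such configurations with ground states of lattice gases and stressed that, unlike ground states, they may fail to exist. His example was the Rock-Scissors-Paper game, which has none on $\Z$ or $\Z^2$ but many on the triangular lattice.

This game does have Nash configurations on $\Z^3$, and it loses them again on $\Z^4$ and $\Z^5$. The payoff matrix contains no reference to the lattice, and yet the game detects whether the dimension is divisible by three. Here we ask what else a game can detect: which sets of positive integers arise as the set of dimensions in which one fixed game has a Nash configuration?

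Earlier work on existence concerns the difficulty of deciding it. Daskalakis and Papadimitriou \cite{dp} studied identical players on a $d$-dimensional torus and showed that the existence of a pure equilibrium is decidable in polynomial time for $d=1$ and NEXP-complete for $d\geq2$. Their payoff tables have one argument for each neighbor, so a game belongs to a single dimension. Dyer and Mohanaraj \cite{dm} considered sums of two-player games on finite graphs and proved NP-completeness for zero-sum games by means of a coloring problem. Mailath, Samuelson, and Shaked \cite{mss} related equilibria of local interactions to correlated equilibria. For tilings of the plane, it is undecidable whether a solution exists \cite{berger} and whether a periodic one exists \cite{gk}. In all these complexity results the rules or a finite graph form the input. We are not aware of earlier work on how existence can vary with $d$ when the game is fixed.

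One might expect only congruence conditions, since a player does not see directions and merely compares linear functions of the numbers of neighbors using each strategy. On regular trees, for rational payoffs, the dependence on the degree is indeed eventually periodic. We show that on $\Z^d$ games with rational payoffs obey only a few elementary restrictions. Nash configurations exist in some dimension, they pass from a dimension to its multiples, and their absence can be verified by a finite computation. Every set of dimensions compatible with these restrictions occurs. Subject to similar restrictions, one can prescribe at the same time the dimensions in which a periodic Nash configuration exists.

We use the theorem of Aubrun and Sablik \cite{as} and of Durand, Romashchenko, and Shen \cite{drs}, which improves a result of Hochman \cite{hochman} and imposes computable constraints on the rows of a planar tiling. The main new step is to make the dimension of the lattice an input to such a tiling, using a finite set of strategies that does not depend on $d$.

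Section 2 gives the definitions and the necessary conditions, and treats cyclic games with three strategies. In Section 3, we show how local rules can read the dimension. Section 4 contains the main theorem, and Section 5 its counterpart for generic payoffs. We close with a discussion in Section 6.

\section{Nash configurations}

Let $S$ be a finite set of strategies and let $U(a,b)$ be the payoff of a player who uses $a$ against an opponent who uses $b$. The matrix $U$ need not be symmetric. We write $f_1,\dots,f_d$ for the standard basis of $\Z^d$, call $\pm f_i$ the unit vectors, and denote by $N_x$ the set of the $2d$ nearest neighbors of $x$. In a configuration $X\in S^{\Z^d}$, the strategy $a$ would give the player at $x$ the payoff
$$\nu_x(a,X)=\sum_{y\in N_x}U(a,X_y).$$

\begin{defi}
$X$ is a {\bf Nash configuration} if $\nu_x(X_x,X)\geq\nu_x(a,X)$ for all $x$ and $a$. It is {\bf periodic} if it is invariant under $n\Z^d$ for some $n\geq1$. We denote by $D(U)$ the set of $d\geq 1$ for which there is a Nash configuration on $\Z^d$, and by $P(U)$ the set of $d$ for which there is a periodic one.
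\end{defi}

Thus $d\in P(U)$ means that some finite population with periodic boundary conditions can be in equilibrium.

\begin{defi}
A pair $(P,D)$ of sets of positive integers is {\bf admissible} if $P\subseteq D$, both sets are closed under taking positive multiples, and $1\in D$ implies $1\in P$.
\end{defi}

We need two ways of producing configurations. First, let $d=kq+r$ with $k\geq1$ and $0\leq r<q$. Let $\pi:\Z^d\to\Z^q$ be a linear map which sends $k$ basis vectors to each basis vector of $\Z^q$ and the remaining $r$ to zero. For any configuration $X$ on $\Z^q$,
\begin{equation}\label{lift}
\nu_x(a,X\circ\pi)=k\,\nu_{\pi(x)}(a,X)+2r\,U(a,X_{\pi(x)}).
\end{equation}
Second, we use partitions of the lattice whose existence was proved by van Hintum \cite{hintum}. We include a short construction.

\begin{lem}\label{label}
For every $m\geq1$ there is a periodic map $\lambda:\Z^m\to\{0,\dots,2m-1\}$ which takes each value exactly once on every neighborhood $N_x$.
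\end{lem}

\pf Let $\sigma(x)\in\{0,\dots,4m-1\}$ be the residue of $\sum_i(2i-1)x_i$ modulo $4m$. On $N_x$, the map $\sigma$ takes once each value of parity opposite to that of $\sigma(x)$. Put $\lambda=\lfloor\sigma/2\rfloor$. \epf

Let $p$ be a probability vector on $S$ such that $2dp$ has integer entries. Assigning each strategy $b$ to $2dp_b$ values of $\lambda$, we get a periodic configuration $X^p$ on $\Z^d$ in which everybody faces the frequencies $p$. It is a Nash configuration if $p$ is a symmetric mixed equilibrium.

\begin{prop}\label{nec}
The pair $(P(U),D(U))$ is admissible for every $U$. If $U$ is rational, then $P(U)$ is nonempty, and both $P(U)$ and the complement of $D(U)$ are recursively enumerable.
\end{prop}

\pf Closure under multiples follows from (\ref{lift}) with $r=0$. In a Nash configuration on $\Z$ we have $(X_i,X_{i+1})=(X_j,X_{j+1})$ for some $i<j$. Repeating the block $X_i\dots X_{j-1}$ creates no new triple of consecutive strategies, so it gives a periodic Nash configuration.

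Let $U$ be rational. A symmetric mixed equilibrium exists \cite{nash}; let $S'$ be its support. The probability vectors on $S'$ against which all strategies of $S'$ are best responses form a nonempty rational polytope. If $p$ is its vertex, then $X^p$ is a periodic Nash configuration for a suitable $d$.

We enumerate $P(U)$ by checking all finite tori. By compactness, $d\notin D(U)$ if and only if there is a finite cube whose players cannot all be playing best responses. For each cube this is a finite check. \epf

Let us now consider {\bf cyclic games}. Their strategies are the residues modulo 3, and
$$U(b+1,b)=U(b,b)+\alpha_b,\qquad U(b-1,b)=U(b,b)-\beta_b,\qquad \alpha_b,\beta_b>0.$$
Put $g_a=\alpha_a\alpha_{a+1}+\alpha_a\beta_{a+1}+\beta_a\beta_{a+1}$ and $p_a=g_{a+1}/(g_0+g_1+g_2)$. The necessity part of the next statement is a lattice form of the uniqueness of the correlated equilibrium in these games \cite{viossat}; compare \cite{mss,dm}.

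\begin{prop}\label{cyc}
For a cyclic game, $P(U)=D(U)=\{d: 2dp\in\Z^3\}$.
\end{prop}

\pf Define
$$G(a,b)=\beta_a\big(U(a+1,b)-U(a,b)\big)+\alpha_a\big(U(a-1,b)-U(a,b)\big).$$
Substitution gives $G(a,a)=0$ and $G(a,a+1)=-G(a+1,a)=g_a$. Hence $G$ is antisymmetric and its kernel is spanned by $p$. For a vector $m$, the equation $Gm=0$ says that each entry of $Um$ is a weighted average of the other two. It is therefore equivalent to the equality of all three entries. In particular $p$ is an equilibrium, and $X^p$ is a Nash configuration whenever $2dp\in\Z^3$.

Conversely, let $X$ be a Nash configuration. The number $\Gamma(x)=\sum_{y\in N_x}G(X_x,X_y)$ is a positive combination of the gains from the two possible deviations at $x$, so $\Gamma(x)\leq0$. By antisymmetry, the sum of $\Gamma$ over a cube of side $n$ is $O(n^{d-1})$. Since $\Gamma$ takes finitely many values, it vanishes at some $x$. The player at $x$ is indifferent among all three strategies, so the vector $m$ counting the strategies in $N_x$ satisfies $Gm=0$. Thus $2dp=m\in\Z^3$. \epf

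\noindent{\bf Example 1}. The Rock-Scissors-Paper game of \cite{miekisz} has $\alpha_b=\beta_b=1$. It has a Nash configuration on $\Z^d$ if and only if $3$ divides $d$.
\vspace{3mm}

\noindent{\bf Example 2}. For an integer $q\geq2$, let
$$U_q=\begin{pmatrix}0&-1&2q-2\\ 1&0&-1\\ 2-2q&1&0\end{pmatrix}.$$
Here $p=(1,2q-2,1)/(2q)$, so $P(U_q)=D(U_q)$ is the set of multiples of $q$. We also have $\sum_ap_aU_q(a,b)=0$ for every $b$.

\section{Local rules}

It is convenient to impose constraints first and to turn them into payoffs afterwards.

\begin{defi}
A {\bf system of rules} consists of a finite set $C$ of colors, a symmetric compatibility relation on $C$, and a finite family ${\cal L}$ of functions $L:C\to\Z$. A {\bf solution} on $\Z^d$ is a configuration $X\in C^{\Z^d}$ in which neighbors have compatible colors and
$$\sum_{y\in N_x}L(X_y)\leq0\qquad\mbox{for all }x\in\Z^d,\ L\in{\cal L}.$$
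\end{defi}

\begin{lem}\label{game}
For every system of rules and every $q\geq2$ there is a game with integer payoffs whose Nash configurations, in every dimension, are exactly the solutions of the system and the Nash configurations of $U_q$.
\end{lem}

\pf The strategies are the colors, the functions in ${\cal L}$, and the three strategies of $U_q$, which we call cyclic. The payoffs are as follows.
\begin{itemize}
\item A color earns $0$ against a compatible color and $-1$ against anything else.
\item A function $L$ earns $L(b)$ against a color $b$ and $-1$ against anything else.
\item A cyclic strategy earns its $U_q$ payoff against a cyclic strategy and $0$ against anything else.
\end{itemize}
The mixture $p$ of Example 2 earns $0$ against every strategy. Hence all payoffs in a Nash configuration are nonnegative, and a player using a color is surrounded by compatible colors. Since the lattice is connected, either everybody uses a color or nobody does.

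If everybody uses a color and neighbors are compatible, then all payoffs are $0$. Only a deviation to some $L$ can be profitable, so the configuration is a Nash configuration exactly when it is a solution.

If nobody uses a color, then every color and every $L$ would earn $-2d$, so none of them is a best response. The Nash configurations of this kind are exactly those of $U_q$. \epf

We now connect systems of rules with planar tilings. A {\bf tile set} is a finite set $T$ with two relations, which say when one tile fits to the right of another and when it fits above another. A tiling is a map $\Z^2\to T$ respecting both relations. Periodicity is understood as in Definition 1. The tile set is {\bf marked} if every tile carries a mark $0$ or $1$, and tiles which fit vertically have equal marks. The marks of the columns of a tiling then form its mark sequence $u\in\{0,1\}^{\Z}$.

For a binary word $w$ of length $n\geq1$ with $k$ ones, call $k/n$ its density and put $I_w=[(k-1)/n,(k+1)/n]$. We say that $u$ has {\bf slope} $t$ if $t\in I_w$ for every block $w$ of $u$. For $t\in[0,1]$, the sequence
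$$u^t(k)=\lfloor(k+1)t\rfloor-\lfloor kt\rfloor$$
has slope $t$.

The next lemma lets a tiling read the dimension. Its use of the sequences $u^t$ and of carries goes back to Kari \cite{kari}. Here the carry has a range of order $d$, so a single player cannot store it. It is stored collectively, one bit per neighbor.

\begin{lem}\label{read}
For every marked tile set $T$ and integer $\kappa\geq2$ there is a system of rules with the following properties for all $d$.

(a) If there is a solution on $\Z^d$, then there are an integer $s\in[d/\kappa,d/2]$ and a tiling whose mark sequence has slope $s/(d-s)$. The tiling is periodic if the solution is.

(b) Let $s\in[d/\kappa,d/2]$ be an integer and $t=s/(d-s)$. If there is a tiling with mark sequence $u^t$, then there is a solution on $\Z^d$. The solution is periodic if the tiling is.
\end{lem}

\pf {\it The rules.} Let $e_1,e_2$ be the standard basis of $\Z^2$ and $\Delta=\{0,\pm e_1,\pm e_2\}$. We also regard $\Delta$ as a subset of $\Z_5^2$, where $\Z_5=\Z/5\Z$. A color is a quadruple
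$$(z,\tau,c,c')\in\Z_5^2\times T\times\{0,1\}\times\{0,1\},$$
and its value is $v=(\mbox{mark of }\tau)+c'-c$. Two colors $(z,\tau,c,c')$ and $(\hat z,\hat\tau,\hat c,\hat c')$ are compatible if, possibly after exchanging them, one of the following holds:
\begin{itemize}
\item $\hat z=z$ and $\hat\tau=\tau$;
\item $\hat z=z+e_2$ and $\hat\tau$ fits above $\tau$;
\item $\hat z=z+e_1$, $\hat\tau$ fits to the right of $\tau$, and $\hat c=c'$.
\end{itemize}
In a configuration with compatible neighbors, write $z(x),\tau(x),\dots$ for the data at $x$. For $\delta\in\Delta$, let $n_\delta(x)$ be the number of $y\in N_x$ with $z(y)-z(x)=\delta$. We want to impose at every $x$ the conditions
\begin{equation}\label{harm}
n_{e_1}(x)=n_{-e_1}(x)=n_{e_2}(x)=n_{-e_2}(x)\geq d/\kappa,
\end{equation}
\begin{equation}\label{count}
\sum_{y\in N_x:\ z(y)-z(x)\neq\pm e_1}v(y)=2n_{e_1}(x).
\end{equation}
Since $2d=\sum_{y\in N_x}1$, they amount to finitely many inequalities
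$$\sum_{y\in N_x}\ell\big(z(y)-z(x),X_y\big)\leq0,$$
with functions $\ell:\Delta\times C\to\Z$ independent of $d$.

These inequalities refer to $z(x)$, which Definition 3 does not allow. To remove this dependence, let $B$ bound all $|\ell|$. For each $\ell$ and each $\zeta\in\Z_5^2$, include in ${\cal L}$ the function
$$L_{\ell,\zeta}(b)=\begin{cases}\ell(z(b)-\zeta,b)&\mbox{if }z(b)-\zeta\in\Delta,\\ -2\kappa B&\mbox{otherwise.}\end{cases}$$
At a site $x$, the functions with $\zeta=z(x)$ express (\ref{harm}) and (\ref{count}). The other functions add nothing to these conditions. Indeed, the only $\eta\in\Z_5^2$ with both $\eta+e_1$ and $\eta-e_1$ in $\Delta$ is $\eta=0$. So if $\zeta\neq z(x)$ and (\ref{harm}) holds, then at least $d/\kappa$ neighbors contribute $-2\kappa B$ each, while the others contribute at most $2dB$ in total. The solutions are therefore exactly the configurations with compatible neighbors which satisfy (\ref{harm}) and (\ref{count}).

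{\it Proof of (a).} In a solution, give each oriented bond $(x,y)$ the increment $z(y)-z(x)\in\Delta\subset\Z^2$. The sum of the increments around a unit square is divisible by $5$ and has coordinates of absolute value at most $4$, so it is zero. Hence the increments are those of a map $\Phi:\Z^d\to\Z^2$ with $\Phi(0)=0$.

By (\ref{harm}), $\Phi$ is harmonic. Each coordinate of $\Phi(x+f_i)-\Phi(x)$ is then a harmonic function of $x$ with finitely many values, and it is constant by the maximum principle. Thus $\Phi$ is linear. By (\ref{harm}) again, it sends $s$ basis vectors to $\pm e_1$ and $s$ others to $\pm e_2$, where $s=n_{e_1}(x)$ for all $x$ and $d/\kappa\leq s\leq d/2$.

Choose unit vectors $f,g$ with $\Phi(f)=e_1$ and $\Phi(g)=e_2$. Then $(k,j)\mapsto\tau(kf+jg)$ is a tiling, and it is periodic if the solution is. Let $u$ be its mark sequence. Let $F$ be the set of the $2(d-s)$ unit vectors $h$ with $\Phi(h)\neq\pm e_1$. For $h\in F$, compatibility shows that the tile at $kf+h$ has mark $u(k)$ and that $c'(kf+h)=c((k+1)f+h)$. With $\gamma(k)=\sum_{h\in F}c(kf+h)$, condition (\ref{count}) at the site $kf$ becomes
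$$2(d-s)\,u(k)+\gamma(k+1)-\gamma(k)=2s.$$
We sum this over any interval of $k$ and use $0\leq\gamma\leq2(d-s)$. It follows that $u$ has slope $s/(d-s)$.

{\it Proof of (b).} Put $m=d-s\geq s$ and write $x=(x',x'')\in\Z^s\times\Z^m$. Let $k$ be the sum of the coordinates of $x'$ and $j$ the sum of the first $s$ coordinates of $x''$. Let $z(x)=(k,j)$ modulo $5$, and let $\tau(x)$ be the tile at $(k,j)$ in the given tiling. For $0\leq r<2m$ put
$$c_r(k)=\Big\lfloor kt+\frac r{2m}\Big\rfloor-\lfloor kt\rfloor\in\{0,1\}.$$
With $\lambda$ from Lemma \ref{label}, set $c(x)=c_{\lambda(x'')}(k)$ and $c'(x)=c_{\lambda(x'')}(k+1)$.

Neighbors are compatible, and all four numbers in (\ref{harm}) equal $s$. The sum in (\ref{count}) runs over the $2m$ neighbors obtained by changing $x''$, and $\lambda$ takes each value once on them. By Hermite's identity $\sum_{r=0}^{n-1}\lfloor y+r/n\rfloor=\lfloor ny\rfloor$, this sum equals
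$$\sum_{r=0}^{2m-1}\left(\Big\lfloor(k+1)t+\frac r{2m}\Big\rfloor-\Big\lfloor kt+\frac r{2m}\Big\rfloor\right)=2s(k+1)-2sk=2s.$$
So we have a solution. The maps $\lambda$ and $c_r$ are periodic, so the solution is periodic if the tiling is. \epf

\section{Games with prescribed dimensions}

We will use two known results.
\begin{itemize}
\item There is a tile set which has tilings but no periodic ones \cite{berger}.
\item Let $Y\subseteq\{0,1\}^{\Z}$ consist of the sequences avoiding a recursively enumerable set of words. Then there is a marked tile set whose tilings have exactly the elements of $Y$ as their mark sequences \cite{as,drs}.
\end{itemize}
The second result is usually stated for planar configurations avoiding finitely many patterns. Any such finite-range rules can be converted to a tile set by taking sufficiently large allowed squares as tiles and requiring that they overlap consistently. This preserves periodicity, and we will use it again below.

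We need to control the slopes of all tilings and of periodic tilings at once. The device of interrupting an aperiodic tiling by lines which enclose computations is borrowed from Jeandel and Vanier \cite{jv}.

\begin{lem}\label{tiles}
Let $K\subseteq[0,1]$ be nonempty and compact, and suppose that the closed intervals with rational endpoints which are disjoint from $K$ can be recursively enumerated. Let $R\subseteq K$ be a recursively enumerable set of rationals. Then there is a marked tile set with the following properties.

(a) If the mark sequence of a tiling has slope $t$, then $t\in K$. If the tiling is also periodic, then $t\in R$.

(b) For each $t\in K$ there is a tiling with mark sequence $u^t$. For $t\in R$ it can be chosen periodic.
\end{lem}

\pf Let $Y$ consist of the sequences with no block $w$ such that $I_w\cap K=\emptyset$. It contains $u^t$ for every $t\in K$. Take a marked tile set $T_0$ whose mark sequences form $Y$. After taking a product with an aperiodic tile set, we may assume that $T_0$ has no periodic tilings. It has the following property.

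\begin{quote}
$(*)$ If $u$ has slope $t$, and $T_0$ tiles arbitrarily large squares whose marks form blocks of $u$, then $t\in K$.
\end{quote}
Indeed, compactness gives a sequence in $Y$ all of whose blocks are blocks of $u$. For such a block $w$ of length $n$, the interval $I_w$ contains $t$ and meets $K$. Hence $t$ is within $2/n$ of $K$ for every $n$.

Next, let $M$ be a deterministic Turing machine which works within the cells of its input word $w$, the two end cells being flagged. It runs an enumeration of $R$ for as long as this fits in $|w|$ cells, and accepts if the density of $w$ is listed. The comparisons take linear space and are done on additional tracks. After accepting, its configuration does not change. Thus $M$ accepts only words with density in $R$, and for each $t\in R$ it accepts all sufficiently long words with density $t$.

We define the tilings by finite-range rules on four layers.

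1. Every column $k$ carries a mark $u(k)$ and a bit saying whether it is a {\it wall}. Every row carries bits saying whether it is a {\it rail} and whether it is a {\it floor}. Each floor must be a rail.

2. Every cell carries two tiles of $T_0$, both with the mark of its column. The first tiles obey the rules of $T_0$, except that they need not fit between columns $k-1$ and $k$ when $k$ is a wall. The second tiles obey the rules of $T_0$, except that they need not fit between rows $j-1$ and $j$ when $j$ is a floor.

3. Every diagonal in the direction $(1,1)$ carries two bits. Wherever it crosses a rail, these must equal the mark and the wall bit of the current column. A diagonal with second bit $1$ may cross a wall only on a rail.

4. Every cell carries a tape symbol of $M$ and possibly a head with its state. A floor carries the marks as input symbols, with a left end flag and a head in the initial state at each wall, a right end flag just before each wall, and no other flags or heads. Any other row is obtained from the row below it by one step of $M$. In a row just below a floor, all heads must be in the accepting state.

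{\it Proof of (a).} Suppose first that there are arbitrarily long runs of columns without walls, or of rows without floors. Then layer 2 and $(*)$ give $t\in K$. Such a tiling is not periodic. Otherwise it would have no walls at all or no floors at all, and layer 2 would contain a periodic tiling by $T_0$.

In the remaining case, both walls and floors occur with bounded gaps. We may assume that row $0$ is a floor. Let $k$ and $k+n$ be consecutive walls. The diagonal through $(k,0)$ has second bit $1$ and crosses a wall at $(k+n,n)$, so row $n$ is a rail. Following all diagonals from row $0$ to row $n$, we obtain $u(i+n)=u(i)$ for every $i$. Hence $t$ is the density of the word $u(k)\dots u(k+n-1)$. By layer 4, $M$ accepts this word before the next floor. So $t\in R\subseteq K$.

{\it Proof of (b).} For $t\in K$, take a tiling $\tau_0$ by $T_0$ with mark sequence $u^t$. Use no walls, rails, or floors. Put two copies of $\tau_0$ in layer 2, zeros in layer 3, and a constant tape without heads in layer 4.

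For $t\in R$, choose a multiple $n$ of its denominator so large that $M$ accepts $u^t(0)\dots u^t(n-1)$. The sequence $u^t$ has period $n$. Choose a multiple $H$ of $n$ exceeding the time $M$ takes to accept. Put walls and rails at the multiples of $n$, and floors at the multiples of $H$. Layers 3 and 4 are then determined, periodic, and correct.

It remains to fill layer 2 periodically. In the strip $0\leq k<n$ of $\tau_0$, two rows coincide. Repeat the part between them vertically, and repeat the resulting strip horizontally. This gives the first tiles. In the strip $0\leq j<H$ of $\tau_0$, two columns with indices divisible by $n$ coincide. Repeat the part between them horizontally, and repeat the resulting strip vertically. This gives the second tiles. \epf

We now attach a slope to every dimension. The set of slopes must be closed, so we make it accumulate only at an irrational number, which cannot equal $s/(d-s)$. Let $\theta=\sqrt2-1$. For $q\geq2$, let $s_q$ be the integer nearest to $\theta q$ among those in $[1,q/2]$ that are coprime to $q$. Put $t_q=s_q/(q-s_q)\in(0,1]$. These numbers are computable from $q$.

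\begin{lem}\label{num}
There are integers $A$ and $\kappa\geq2$ such that $|t_q-1/\sqrt2|\leq A/\sqrt q$ and $s_q\geq q/\kappa$ for all $q\geq2$. If $s/(d-s)=t_q$ with integers $0<s<d$, then $q$ divides $d$.
\end{lem}

\pf Let $\varphi$ be Euler's function and $\omega(q)$ the number of distinct prime factors of $q$. By inclusion and exclusion, an interval of length $6\sqrt q$ contains at least $6\varphi(q)/\sqrt q-2^{\omega(q)}$ integers coprime to $q$. This number is positive, because
$$\frac{2^{\omega(q)}\sqrt q}{\varphi(q)}\leq\prod_{p\mid q}\frac{2\sqrt p}{p-1}\leq\sqrt{30}<6;$$
only the primes $2,3,5$ give factors larger than $1$. For large $q$, the interval of this length centered at $\theta q$ lies in $[1,q/2]$, so $|s_q/q-\theta|\leq3/\sqrt q$. Both estimates follow, since $r\mapsto r/(1-r)$ is Lipschitz on $[0,1/2]$ and sends $\theta$ to $1/\sqrt2$. Finally, $s/(d-s)=t_q$ gives $s/d=s_q/q$, and the latter fraction is in lowest terms. \epf

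We can now prove our main result.

\begin{theo}\label{main}
Let $P$ and $D$ be sets of positive integers. There is a finite symmetric game with rational payoffs such that $P(U)=P$ and $D(U)=D$ if and only if the pair $(P,D)$ is admissible, $P$ is nonempty, and both $P$ and the complement of $D$ are recursively enumerable. The payoffs can be taken to be integers.
\end{theo}

\pf The conditions are necessary by Proposition \ref{nec}. Assume that they hold. If $1\in D$, then $P$ and $D$ contain all positive integers, and we take a game with one strategy. Otherwise put
$$R=\{t_q:q\in P\},\qquad K=\{t_q:q\in D\}\cup\{1/\sqrt2\}.$$
The set $R$ is recursively enumerable, and $K$ is compact by Lemma \ref{num}.

Given a closed rational interval $I$, we can decide whether it contains $1/\sqrt2$. If it does not, Lemma \ref{num} lets us compute the finite set of all $q$ with $t_q\in I$. The interval is then disjoint from $K$ exactly when all these $q$ appear in the enumeration of the complement of $D$. So the hypotheses of Lemma \ref{tiles} hold. Apply Lemma \ref{read} to the resulting tile set, with $\kappa$ from Lemma \ref{num}.

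If $d\in D$, then parts (b) of Lemmas \ref{tiles} and \ref{read}, with $s=s_d$, give a solution on $\Z^d$. It can be chosen periodic if $d\in P$.

Conversely, suppose that there is a solution on $\Z^d$. Parts (a) of these lemmas give $s/(d-s)\in K$ for some integer $s$. This number is rational, so it equals $t_q$ with $q\in D$. Then $q$ divides $d$, and hence $d\in D$. If the solution is periodic, then $s/(d-s)\in R$, and the same argument gives $d\in P$.

Finally, apply Lemma \ref{game} with any $q\in P$. The additional Nash configurations, those of $U_q$, occur only in dimensions divisible by $q$, and these already belong to $P$. \epf

Taking for $P$ the multiples of one element of $D$, we see that the sets $D(U)$ of rational games are exactly the nonempty sets which are closed under multiples and have a recursively enumerable complement. Taking $D=P\cup\{2,3,\dots\}$, we see that the sets $P(U)$ are exactly the nonempty recursively enumerable sets closed under multiples.
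\vspace{3mm}

\noindent{\bf Example 3}. Let $P$ be the set of composite numbers.
\begin{itemize}
\item With $D=P$, we get a game which has a Nash configuration on $\Z^d$ if and only if $d$ is composite.
\item With $D=\{2,3,\dots\}$, we get a game which has Nash configurations for all $d\geq2$, and for which all of them are nonperiodic precisely when $d$ is prime.
\item Let $D$ omit $1$ and a recursively enumerable, nonrecursive set of primes. We get one fixed game for which no algorithm decides, given $d$, whether a Nash configuration exists on $\Z^d$.
\end{itemize}

\section{Generic games}

The above construction relies on ties between payoffs. Let us see how much of it survives a perturbation. The entries of Lebesgue-almost every matrix are linearly independent over the rationals. We call such matrices {\bf generic}.

\begin{theo}\label{gen}
(a) If $U$ is generic, then each of the sets $P(U)$ and $D(U)$ is empty or cofinite. Both are empty for generic cyclic games.

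(b) For every admissible pair $(P,D)$ of cofinite sets there is a nonempty open set of matrices $V$, of some finite size, on which $P(V)=P$ and $D(V)=D$.
\end{theo}

\pf Suppose that every deviation from a configuration $X$ on $\Z^q$ loses at least $\rho>0$, and that any two entries of the payoff matrix differ by at most $B$. By (\ref{lift}), for $d\geq q$ every deviation from $X\circ\pi$ loses at least
\begin{equation}\label{margin}
\lfloor d/q\rfloor\rho-2qB.
\end{equation}
So $X\circ\pi$ is a Nash configuration for all large $d$. It is periodic if $X$ is.

(a) The loss from a deviation is a nontrivial integer combination of entries of $U$, so it is not zero. In a fixed dimension it takes finitely many values. Hence every Nash configuration admits some $\rho>0$, and (\ref{margin}) applies. In a cyclic game all entries of $Up$ are equal, which for generic $U$ is impossible with rational $p$. Proposition \ref{cyc} then gives $D(U)=\emptyset$.

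(b) Cofinite sets are recursive, so Theorem \ref{main} gives an integer game $U$, with strategy set $S$, which realizes $(P,D)$. We will break its ties. Choose $n$ such that $P$ contains all $d\geq n$, and put
$$\epsilon=\frac1{4n},\qquad B=\max U-\min U+1.$$
Choose $N\geq n$ with $\lfloor N/n\rfloor\epsilon/2>2nB$.

The new strategies are triples $a=(m,z,\xi)$, where $1\leq m\leq N$, $z\in\Z_5^m$, and $\xi$ is a map from $\{-1,0,1\}^m$ to $S$. Write $\bar a=\xi(0)$. For $b=(m',z',\xi')$, let $W(a,b)=1$ if $m'=m$ and there is a unit vector $h$ such that $z'=z+h$ and $\xi'(y)=\xi(y+h)$ whenever both sides are defined. Otherwise let $W(a,b)=0$. Put
$$V_0(a,b)=U(\bar a,\bar b)+\epsilon W(a,b).$$
Let $V$ be any matrix whose entries differ from those of $V_0$ by less than $\epsilon/(8N)$. In dimensions $d\leq N$, passing from $V_0$ to $V$ changes the gain from any deviation by less than $\epsilon/2$.

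Let $X$ be a Nash configuration of $U$ in a dimension $d\leq N$. Give the player at $x$ the strategy
$$X'_x=\big(d,\ x\bmod5,\ y\mapsto X_{x+y}\big).$$
It has $W=1$ against all neighbors. No other strategy has $W=1$ against both $X'_{x+f_1}$ and $X'_{x-f_1}$, since these two conditions force $m=d$, then $z=x\bmod 5$, and then all values of $\xi$. Hence every deviation from $X'$ loses at least $\epsilon$ under $V_0$, and at least $\epsilon/2$ under $V$. The configuration $X'$ is periodic if $X$ is.

In particular, $P(V)$ contains all $d$ with $n\leq d\leq N$. Any two entries of $V$ differ by at most $B$, so (\ref{margin}) with $q=n$ and $\rho=\epsilon/2$ shows that $P(V)$ also contains all $d>N$.

It remains to check that no new dimensions appear below $n$. Let $d<n$, and let $X$ be a Nash configuration of $V$. If $\bar X$ were not a Nash configuration of $U$, then some deviation would gain at least $1$ under $U$. A corresponding deviation under $V$ would gain at least $1-2d\epsilon-\epsilon/2>0$, a contradiction. Thus $\bar X$ is a Nash configuration of $U$, and it is periodic if $X$ is. \epf

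It follows that a set of dimensions equals $D(U)$ for a positive-measure set of matrices of some size if and only if it is empty, or cofinite and closed under multiples. The same holds for $P(U)$.

\section{Discussion}

A lattice gas has ground states in every dimension. We have seen that for a game with rational payoffs the existence of Nash configurations can depend on the dimension in any way compatible with Proposition \ref{nec}. For generic payoffs, if Nash configurations exist in one dimension, then they exist in all but finitely many.

Theorem \ref{main} depends on the geometry of $\Z^d$ and not only on the number of neighbors. On the regular tree of degree $k$, a Nash configuration can be built outwards from an edge. One therefore exists if and only if there is a nonempty symmetric set $E\subseteq S\times S$ with the following property: for each $(a,b)\in E$, the strategy $a$ is a best response to some multiset of $k$ strategies which contains $b$ and contains only strategies $c$ with $(a,c)\in E$. For rational payoffs this is a formula of Presburger arithmetic in $k$, so the set of such degrees is eventually periodic \cite{gs}.

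Our games have very many strategies, and we do not know how few suffice for $D(U)$ not to be eventually periodic. Also, Theorem \ref{gen} describes the generic values of $P(U)$ and of $D(U)$ separately, but it leaves one joint case open: can a generic game have Nash configurations in all large dimensions and periodic ones in none?

\end{document}
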